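# A short proof of the finite sample error bound for the SPARSEVA estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the bound of Ha, Welsh, Rojas and Wahlberg on the SPARSEVA estimation error, for any strongly convex cost and any decomposable norm. The estimate minimizes the cost over its own norm ball, and this yields one inequality from which both the Lagrange multiplier and the error bounds follow. No multiplier theorem or subdifferential calculus is needed. Every constant improves, and an example shows that the new leading constants are optimal. We also re-examine the companion bound for sparse regression.

## 1 Introduction

Regularized estimators balance the fit to measured data against a norm of the parameter vector. SPARSEVA (SPARSe Estimation based on a VAlidation criterion) [11] does this by returning the parameter of least norm whose cost is within a prescribed factor of the minimum. The factor can be taken from a model selection criterion, which makes the method convenient for system identification.

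Finite sample theory has mostly concerned penalized estimators. Negahban et al. [9] treat general decomposable norms. Another line of work starts from the first order optimality condition of the penalized problem [7], [2, Proposition 3.2], which van de Geer calls the *two point inequality* [5], [4, (1.7)]. The error bounds in these works require the penalty weight to dominate the noise. Ha, Welsh, Rojas and Wahlberg [6, Theorem 4.1] adapted [9] to SPARSEVA, where the weight depends on the data and may lie on either side of the noise level.

Theirs is the only proof of that theorem that we know. It obtains a multiplier from Slater's condition and a Lagrange multiplier theorem, and imports a decomposition lemma from [9]. It then solves a quadratic inequality in each of two cases and estimates the resulting coefficients. Quoting the two point inequality would not remove the first step, since that inequality presupposes a penalized problem.

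Here we reverse the order. We obtain the two point inequality directly from the constraint, with an explicit weight, so that the existence of the multiplier becomes a consequence. After that, one case takes a single chain of triangle inequalities. The other needs neither decomposability nor the solution of a quadratic.

The ingredients have precedents. Exchanging objective and constraint is classical; see [1, Theorem 2.1]. The dual norm formula for the weight is known for least squares [10], [3], [6, Proposition A.1]. Using the curvature at both the estimate and the true parameter is standard [7], [8, Section 3.1]. Our use of decomposability is a condensed form of the argument in [9]. The contribution is their arrangement into a proof that relies on none of these results.

Section 2 states the problem and Section 3 collects the definitions. Section 4 gives the general bound, whose whole proof is Appendix A.1. Section 5, which that proof does not use, concerns sparse regression. Section 6 evaluates an example and Section 7 concludes.

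### 1.1 Notation

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ are the Euclidean inner product and norm.
- $u_{\mathcal V}$ is the orthogonal projection of $u$ onto a subspace $\mathcal V$.
- $\chi^2_\beta(k)$ is the $(1-\beta)$-quantile of the chi-square distribution with $k$ degrees of freedom.

## 2 Problem Formulation

Fix $N$ observations, and let $\mathcal L:\mathbb R^n\to\mathbb R$ be the differentiable, strongly convex cost that they define. Its minimizer is $\hat\theta_{NR}$. The target $\theta^*$ minimizes the expected cost, although our argument applies to any $\theta^*\in\mathbb R^n$. Given a norm $\mathcal R$, the penalized problem with weight $\lambda_N$ is

$$
\min_\theta\ \mathcal L(\theta)+\lambda_N\mathcal R(\theta). \tag{1}
$$

The SPARSEVA problem with parameter $\epsilon_N>0$ is

$$
\min_\theta\ \mathcal R(\theta)\quad\text{s.t.}\quad \mathcal L(\theta)\le c:=(1+\epsilon_N)\mathcal L(\hat\theta_{NR}). \tag{2}
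$$

Problem (2) is feasible exactly when $\mathcal L(\hat\theta_{NR})\ge0$. It then has a solution $\hat\theta$, because the feasible set is closed.

A *Lagrange multiplier* of (2) is a number $\lambda_{\epsilon_N}\ge0$ such that $\hat\theta$ minimizes $\mathcal R+\lambda_{\epsilon_N}\mathcal L$ on $\mathbb R^n$ and $\lambda_{\epsilon_N}(\mathcal L(\hat\theta)-c)=0$. This is the convention used in the bounds and proofs of [6]. The matching weight in (1) is therefore $1/\lambda_{\epsilon_N}$, although the statement in [6] writes $\lambda_N=\lambda_{\epsilon_N}$.

## 3 Definitions for the Norm and the Cost Function

### 3.1 Decomposability

Let $\mathcal M\subseteq\overline{\mathcal M}$ be subspaces of $\mathbb R^n$. We call $\mathcal R$ decomposable for $(\mathcal M,\overline{\mathcal M}^\perp)$ if $\mathcal R(u+v)=\mathcal R(u)+\mathcal R(v)$ whenever $u\in\mathcal M$ and $v\in\overline{\mathcal M}^\perp$.

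### 3.2 Dual Norm

We write $\mathcal R^*(v)=\max_{\mathcal R(u)\le1}\langle v,u\rangle$, so that $|\langle v,u\rangle|\le\mathcal R^*(v)\mathcal R(u)$.

### 3.3 Strong Convexity

We use strong convexity with curvature $\kappa>0$ only in the form

$$
\mathcal L(v)\ge\mathcal L(u)+\langle\nabla\mathcal L(u),v-u\rangle+\kappa\|v-u\|_2^2\qquad(u,v\in\mathbb R^n). \tag{3}
$$

### 3.4 Subspace Compatibility Constant

For a subspace $\mathcal V$, let $\Psi(\mathcal V)$ be the least nonnegative number with $\mathcal R(u)\le\Psi(\mathcal V)\|u\|_2$ for all $u\in\mathcal V$.

## 4 Analysis of the SPARSEVA Estimation Error

The bound depends on the size of the gradient at the estimate and at the target:

$$
\mu=\mathcal R^*(\nabla\mathcal L(\hat\theta)),\qquad g=\mathcal R^*(\nabla\mathcal L(\theta^*)).
$$

**Theorem 4.1.** *Let $\mathcal R$ be decomposable for $(\mathcal M,\overline{\mathcal M}^\perp)$, let $\mathcal L$ be differentiable and satisfy (3), and let $\hat\theta$ solve (2).*

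*i. The point $\hat\theta$ is the unique solution of (2), and of (1) with $\lambda_N=\mu$. If $\mathcal L(\hat\theta_{NR})\ne0$, then (2) has a Lagrange multiplier. If also $\hat\theta\neq0$, then $\mu>0$ and the only multiplier is $\lambda_{\epsilon_N}=1/\mu$.*

*ii. If $g\le\mu$, then*

$$
\|\hat\theta-\theta^*\|_2^2\le\frac{\mu^2}{\kappa^2}\Psi^2(\overline{\mathcal M})+\frac{2\mu}{\kappa}\mathcal R(\theta^*_{\mathcal M^\perp}). \tag{4}
$$

*If $g>\mu$, then*

$$
\|\hat\theta-\theta^*\|_2^2\le\frac{g^2}{\kappa^2}\Big\{\Psi^2(\overline{\mathcal M})+\Psi^2(\overline{\mathcal M}^\perp)\Big\}. \tag{5}
$$

***Proof.*** The proof is given in Appendix A.1. $\square$

**Remark 4.1.** This contains [6, Theorem 4.1]. After substituting $\lambda_{\epsilon_N}=1/\mu$, that theorem bounds the squared error, for $\hat\theta\ne0$, by

$$
\begin{aligned}
&\frac{4\mu^2}{\kappa^2}\Psi^2(\overline{\mathcal M})+\frac{4\mu}{\kappa}\mathcal R(\theta^*_{\mathcal M^\perp})&&\text{if } g\le\mu,\\
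&\frac{g^2}{\kappa^2}\Big\{2\Psi^2(\overline{\mathcal M})+8\Psi^2(\overline{\mathcal M}^\perp)\Big\}+\frac{4\mu}{\kappa}\mathcal R(\theta^*_{\mathcal M^\perp})&&\text{if } g>\mu.
\end{aligned}
$$

These expressions dominate (4) and (5) term by term. The calculation in [6, Appendix A.2] actually yields the coefficients $2$ and $8$ in the opposite order. Inequality (5) implies both versions.

**Remark 4.2.** The proof in [6] sets aside the case $\mathcal L(\hat\theta_{NR})=0$. There the only feasible point is $\hat\theta_{NR}$, the weight in (1) is $\mu=0$, and a finite multiplier need not exist. Bounds (4) and (5) remain valid.

## 5 The Bound for Sparse Regression

The general bound is applied in [6, Theorem 5.1] to the model

$$
Y_N=\Phi_N^T\theta^*+e,\qquad \mathcal L(\theta)=\frac1{2N}\|Y_N-\Phi_N^T\theta\|_2^2,\qquad \mathcal R=\|\cdot\|_1,
$$

where $\Phi_N\in\mathbb R^{n\times N}$ and $N>n$. That application needs a restriction on $\epsilon_N$. We prove it directly for $\epsilon_N\le3n/N$, which includes the prediction error choice $n/N$ and the AIC choice $2n/N$. We then show that it fails for the BIC choice $n\ln(N)/N$.

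### 5.1 Assumptions

**Assumption 5.1.** Each row of $\Phi_N$ has distribution $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The noise $e\sim\mathcal N(0,\sigma_e^2I)$ is independent of $\Phi_N$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and put $\ell=\ln(2/\beta)$. Let $\kappa_\alpha>0$ be such that the event $E=\{\Phi_N\Phi_N^T\succeq2\kappa_\alpha NI\}$ has probability at least $1-\alpha$. Let $\chi^2_\beta(\Sigma,I)$ be the $(1-\beta)$-quantile of the squared length of a row, and let $s_{\max}$ be the largest eigenvalue of $\Sigma$.

### 5.2 Deriving the Bound

For $1\le n_\eta\le n$, let $r$ be the sum of the $n-n_\eta$ smallest values $|\theta_j^*|$, and define $b>0$ by $b^2=2\sigma_e^2s_{\max}\chi_\beta^2(N-n)(1+\epsilon_N)\ell/N^2$. The claim in [6] is that, for large $N$ and with probability $(1-\alpha)(1-4n\beta)$, a nonzero estimate has squared error at most $\max(a_1,a_2)$, where

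$$
a_1=\frac{4n_\eta b^2}{\kappa_\alpha^2}+\frac{4br}{\kappa_\alpha},\qquad
a_2=\frac{(16n-12n_\eta)\sigma_e^2\chi^2_\beta(\Sigma,I)\ell}{\kappa_\alpha^2N^2}+\frac{4br}{\kappa_\alpha}.
$$

**Theorem 5.1.** *Under Assumption 5.1, with probability at least $(1-\alpha)(1-2\beta)$,*

$$
\|\hat\theta-\theta^*\|_2^2\le\frac{2\sigma_e^2(n+N\epsilon_N)\ell}{\kappa_\alpha N}. \tag{6}
$$

*If $\epsilon_N\le3n/N$, the right side is at most $a_2$ for every $n_\eta$.*

***Proof.*** Condition on a matrix $\Phi_N$ for which $E$ holds, and let $P$ be the orthogonal projection onto the range of $\Phi_N^T$. By Pythagoras' theorem, the constraint in (2) reads

$$
\|\Phi_N^T(\theta-\theta^*)-Pe\|_2^2\le\epsilon_N\|e-Pe\|_2^2. \tag{7}
$$

Hence

$$
2\kappa_\alpha N\|\hat\theta-\theta^*\|_2^2\le\|\Phi_N^T(\hat\theta-\theta^*)\|_2^2\le2\|Pe\|_2^2+2\epsilon_N\|e-Pe\|_2^2.
$$

The variables $\|Pe\|_2^2/\sigma_e^2$ and $\|e-Pe\|_2^2/\sigma_e^2$ are chi-square with $n$ and $N-n$ degrees of freedom. By Proposition A.1, with conditional probability at least $1-2\beta$ they are at most $2n\ell$ and $2N\ell$, respectively. This proves (6).

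Since $\alpha+\beta<1$, the event $E$ meets the event that the first row has squared length at most $\chi^2_\beta(\Sigma,I)$. Thus $2\kappa_\alpha N\le\chi^2_\beta(\Sigma,I)$. Together with $16n-12n_\eta\ge4n$, this gives $a_2\ge8n\sigma_e^2\ell/(\kappa_\alpha N)$, which proves the last assertion. $\square$

**Remark 5.1.** For the BIC choice, take $n=n_\eta=1$, $\Sigma=I$, $\sigma_e=\theta^*=1$ and $\epsilon_N=\ln(N)/N$. Fix $\alpha$ and $\beta<1/4$, and take the largest admissible $\kappa_\alpha$, which tends to $1/2$. Then $\max(a_1,a_2)=O(1/N)$.

By (7), the feasible set is an interval with centre $1+O_p(N^{-1/2})$ and half-length

$$
\sqrt{\epsilon_N}\,\|e-Pe\|_2/\|\Phi_N\|_2=\sqrt{\epsilon_N}\,(1+o_p(1)).
$$

With probability tending to one, its left endpoint is positive and equals $\hat\theta$. Therefore $|\hat\theta-\theta^*|^2=(1+o_p(1))\ln(N)/N$, and the probability that the claimed bound holds tends to zero. The difficulty is in [6, Proposition A.3], whose proof treats the fitted residual as independent of the regressors. The general theorem is unaffected.

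## 6 Numerical Illustration

Take $n=1$, $\mathcal R=|\cdot|$, $\mathcal M=\overline{\mathcal M}=\mathbb R$ and $\epsilon_N=1$. Let $\mathcal L(\theta)=1+(\theta-Z)^2$, where $Z$ has mean $\theta^*$, and suppose that $Z=2$ is observed. Then $\kappa=1$, the feasible set is $[1,3]$, $\hat\theta=1$, $\mu=2$ and $g=2|\theta^*-2|$. The following values are exact.

| $\theta^*$ | Case | Squared error | Theorem 4.1 | Bound of [6] |
|---|---|---|---|---|
| $2$ | $g\le\mu$ | $1$ | $4$ | $16$ |
| $3$ | $g\le\mu$ | $4$ | $4$ | $16$ |
| $3+t,\ t>0$ | $g>\mu$ | $(2+t)^2$ | $(2+2t)^2$ | $2(2+2t)^2$ |

The second row attains (4), and the third attains (5) in the limit $t\to0$. Thus the coefficient of $\Psi^2(\overline{\mathcal M})$ cannot be reduced in either bound.

## 7 Conclusion

The general SPARSEVA error bound follows from the fact that the estimate minimizes the cost over its own norm ball. This gives the multiplier explicitly, shortens both cases of the error analysis and yields optimal leading constants. The companion regression bound holds for the prediction error and AIC choices, but can fail for the BIC choice.

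## A Appendix

### A.1 Proof of Theorem 4.1

We first show that

$$
\langle\nabla\mathcal L(\hat\theta),\hat\theta\rangle=-\mu\mathcal R(\hat\theta). \tag{A.1}
$$

This is trivial if $\hat\theta=0$. Otherwise, every interior point of the ball $B=\{\theta:\mathcal R(\theta)\le\mathcal R(\hat\theta)\}$ is infeasible, so $\mathcal L\ge c$ on $B$ by continuity. Hence $\mathcal L(\hat\theta)=c$, and $\hat\theta$ minimizes $\mathcal L$ on $B$. Differentiating along segments from $\hat\theta$ shows that it also minimizes $\langle\nabla\mathcal L(\hat\theta),\cdot\rangle$ on $B$. That minimum is $-\mu\mathcal R(\hat\theta)$ by the definition of the dual norm, which proves (A.1).

Insert (A.1) and $\langle\nabla\mathcal L(\hat\theta),\theta\rangle\ge-\mu\mathcal R(\theta)$ into (3) at $u=\hat\theta$, $v=\theta$. For every $\theta$, we obtain

$$
\mathcal L(\theta)+\mu\mathcal R(\theta)\ \ge\ \mathcal L(\hat\theta)+\mu\mathcal R(\hat\theta)+\kappa\|\theta-\hat\theta\|_2^2. \tag{A.2}
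$$

**Part i.** By (A.2), $\hat\theta$ is the unique solution of (1) with weight $\mu$. If $\hat\theta=0$, it is the only solution of (2), and $0$ is a multiplier.

If $\hat\theta\ne0$, all solutions of (2) have the same norm and have cost $c$, so they coincide by (A.2). If also $\mathcal L(\hat\theta_{NR})\neq0$, then $\mathcal L(\hat\theta)=c>\min\mathcal L$. Thus $\mu>0$, and (A.2) shows that $1/\mu$ is a multiplier. For any multiplier $\lambda$, the derivative of $t\mathcal R(\hat\theta)+\lambda\mathcal L(t\hat\theta)$ vanishes at $t=1$. By (A.1), this forces $\lambda\mu=1$.

**Part ii.** Put $\Delta=\hat\theta-\theta^*$. By (3), $\mathcal L(\hat\theta)\ge\mathcal L(\theta^*)-g\mathcal R(\Delta)+\kappa\|\Delta\|_2^2$. Adding (A.2) at $\theta=\theta^*$ gives

$$
2\kappa\|\Delta\|_2^2\le g\mathcal R(\Delta)+\mu\{\mathcal R(\theta^*)-\mathcal R(\hat\theta)\}. \tag{A.3}
$$

**Case 1: $g\le\mu$.** Let $d=\mathcal R(\Delta_{\overline{\mathcal M}})+\mathcal R(\theta^*_{\mathcal M^\perp})$. Since $\hat\theta=\theta^*+\Delta$, the triangle inequality and decomposability give

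$$
\mathcal R(\theta^*)+\mathcal R(\Delta)\le\mathcal R(\theta^*_{\mathcal M})+\mathcal R(\Delta_{\overline{\mathcal M}^\perp})+d=\mathcal R(\theta^*_{\mathcal M}+\Delta_{\overline{\mathcal M}^\perp})+d\le\mathcal R(\hat\theta)+2d.
$$

So the right side of (A.3) is at most $2\mu d$, and

$$
2\|\Delta\|_2^2\le\frac{2\mu}{\kappa}\Psi(\overline{\mathcal M})\|\Delta\|_2+\frac{2\mu}{\kappa}\mathcal R(\theta^*_{\mathcal M^\perp}).
$$

The first term on the right is at most $\|\Delta\|_2^2+\mu^2\Psi^2(\overline{\mathcal M})/\kappa^2$, which proves (4).

**Case 2: $g>\mu$.** Since $\mathcal R(\theta^*)-\mathcal R(\hat\theta)\le\mathcal R(\Delta)$, the right side of (A.3) is at most $2g\mathcal R(\Delta)$. The triangle and Cauchy–Schwarz inequalities give

$$
\kappa\|\Delta\|_2^2\le g\{\mathcal R(\Delta_{\overline{\mathcal M}})+\mathcal R(\Delta_{\overline{\mathcal M}^\perp})\}\le g\Big\{\Psi^2(\overline{\mathcal M})+\Psi^2(\overline{\mathcal M}^\perp)\Big\}^{1/2}\|\Delta\|_2,
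$$

which proves (5). $\square$

### A.2 A preliminary proposition for Theorem 5.1

**Proposition A.1.** *If $X$ is chi-square with $k\ge1$ degrees of freedom and $0<\beta<1$, then $\Pr\{X>2k\ln(2/\beta)\}\le\beta$.*

***Proof.*** For $k=1$ this is the Gaussian tail bound $\Pr\{|\mathcal N(0,1)|>t\}\le2\exp(-t^2/2)$. For $k\ge2$, Markov's inequality and $\mathbb E\exp(X/4)=2^{k/2}$ bound the probability by $2^{k/2}(\beta/2)^{k/2}=\beta^{k/2}\le\beta$. $\square$
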